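# Conjugate covariate shift moves the sparsity limit of multisite causal inference from $\sqrt N$ to $\sqrt{NK}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ clinical sites with $n$ patients each share an $s$-sparse logistic propensity score and $s$-sparse linear outcome models in $p$ covariates. Distributed estimators of the average treatment effect treat covariate shift as an obstacle and aim to match the pooled estimator, whose root-$N$ theory requires $s\log p\ll\sqrt N$, where $N=Kn$. We show that covariate shift can lift this limit, and we determine by how much. Let the sites' covariate distributions be independent draws from a conjugate prior of fixed strength, and let $K\to\infty$ at most polynomially in $n$. We construct an estimator that is asymptotically equivalent to the oracle doubly robust estimator whenever $s\log p\ll\sqrt{NK}$. For $p\ge s^{2+\gamma}$, we prove that no estimator is uniformly root-$N$ consistent when $s\log p\gg\sqrt{NK}$, and that the minimax rate for $s\log p\le N/n^{1/4}$ is $N^{-1/2}+s\log p/(N\sqrt K)$. We also determine the cost of departures from conjugacy, and show that shifts with intraclass correlation $o(n^{-1/2})$ do not lift the limit. These results assume that both models are correctly specified.

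**Keywords:** Causal Inference; Distribution Shift; High-dimensional Data; Minimax Lower Bound; Multisite Studies

## 1. Introduction

Networks of hospitals make it possible to estimate an average treatment effect (ATE) while adjusting for a great many covariates. Their member sites serve different populations. Tong et al. (2025) model this by letting the covariate distribution vary across sites while the propensity score and outcome models stay the same. Their estimator, DisC²o-HD, is designed to reproduce a pooled analysis. Its error bound contains a term of order $s\log(p\vee N)/N$, which they attribute to nuisance estimation and regard as present even under pooling.

That view agrees with the literature on independent, identically distributed patients. Doubly robust estimators have a remainder of this order (Farrell, 2015; Chernozhukov et al., 2018; Tan, 2020; Ning et al., 2020). Athey et al. (2018), Bradic et al. (2019) and Wang and Shah (2020) weaken the requirement on one model, but still need the other to have sparsity $o(\sqrt N/\log p)$. Lower bounds of order $s\log p/N$ are known for a regression coefficient (Cai and Guo, 2017; Javanmard and Montanari, 2018; Gu, 2026).

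Multisite data contain information that these bounds leave out. Confounders too weak to be selected still vary in distribution from site to site. They move a site's treatment rate and its mean outcome together, and this can reveal their total effect without revealing which covariates they are.

Related ideas have been used for identification. Rigobon (2003) and Graham (2008) exploit differences in variances across regimes or groups. Frisell et al. (2012) relate the bias of sibling comparisons to the intraclass correlation of confounders, and Schur et al. (2026) use many environments as instruments. Jeong and Rothenhäusler (2022) introduced random isotropic shifts in order to calibrate uncertainty; see also Jin and Rothenhäusler (2026). We borrow their view of shift as random. We are not aware of earlier work showing that it improves the minimax rate for the ATE.

In this paper, we study shifts that are conjugate in the sense of Diaconis and Ylvisaker (1979), up to a relative error $\eta$. Their strength is an intraclass correlation $\rho$. Under the assumptions of Section 3.1, we obtain three results.

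- First, we give an exact identity that removes confounding under conjugate shift, and turn it into a reweighting of the augmented inverse probability weighted (AIPW) estimator.
- Second, for fixed $\rho$ and polynomially many sites, the new estimator has the oracle normal limit when $(K^{-1/2}+\eta)\,s\log p\ll\sqrt N$.
- Third, for $p\ge s^{2+\gamma}$, we prove a matching lower bound with no logarithmic gap. It applies even to estimators that see all patient-level data and know every site's covariate distribution.

For example, take $K=n$, $\eta=0$ and fixed $\rho$, and ignore logarithms. Tong et al. (2025) allow $s\ll N^{1/4}$, and the pooled theory allows $s\ll N^{1/2}$. Under conjugate shift the exact limit is $N^{3/4}$.

We use the following notation. For a patient-level variable $z$, $P_kz$ is its mean in the population of site $k$, and $\mathbb E$ also averages over the random populations. We write $\|z\|_{L_q}=(\mathbb E|z|^q)^{1/q}$ and $\pi(x)=1/(1+e^{-x})$. A vector $Z$ is $L$-sub-Gaussian if $\mathbb E\exp\{(u^TZ)^2/L^2\}\le2$ for all unit $u$. Limits are taken as $n,K,p\to\infty$, and $c,C$ denote positive constants. Throughout,
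$$r=\frac{s\log p}{N},\qquad \epsilon=K^{-1/2}+\eta .$$

## 2. Methodology

Let $P_1,\dots,P_K$ be independent, identically distributed random distributions on $\mathbb R^p$. Given these, patients are independent and $X_{ki}\sim P_k$. The conditional law of $(T,Y(0),Y(1))$ given $X$ is the same at all sites, and we observe $(X,T,Y)$ with $Y=Y(T)$. Our estimator is invariant under translation of $X$, so we take $\mathbb EX=0$ without assuming that this mean is known. The models are
$$e(X):=\mathbb P(T=1\mid X)=\pi(\theta_0+X^T\theta),\tag{1}$$
$$Y(t)=\alpha_t+X^T\beta_t+\varepsilon(t),\qquad \mathbb E[\varepsilon(t)\mid X]=0,\quad t=0,1.\tag{2}$$
As in Tong et al. (2025), the target is the ATE over the $K$ participating populations,
$$\Delta^*=\frac1K\sum_{k=1}^KP_k\{Y(1)-Y(0)\}.$$

**Definition 1** *Let $\rho\in(0,1/2]$, $\nu=1/\rho-1$, $\eta\in[0,1]$ and $J\ge1$. Let $X_0,X_1,\dots$ be the covariates of different patients at one site. The shift is $(\rho,\eta,J)$-conjugate if, for $1\le j\le J$, there is a nonrandom matrix $M_j$ with $\|M_j-I\|_{\rm op}\le\eta$ and*
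$$\mathbb E[X_0\mid X_1,\dots,X_j]=M_j\,\frac{X_1+\dots+X_j}{\nu+j}.\tag{3}$$
*We use $\rho=0$ for the case of no shift.*

When $\eta=0$, every linear combination of covariates has intraclass correlation $\rho$. The following are examples.

- Let $P_k=N(\mu_k,\Sigma_k)$, where $\Sigma_k$ is an arbitrary bounded random covariance matrix and $\mu_k\mid\Sigma_k\sim N(0,\Sigma_k/\nu)$. Then (3) holds with $\eta=0$ for all $j$.
- The same is true for exponential tilts of a base distribution in a regular family, with the tilt drawn from the conjugate prior (Diaconis and Ylvisaker, 1979). It is also true for Dirichlet processes.
- If $P_k=N(\mu_k,\Sigma)$ and $\mu_k\sim N(0,B)$, then $M_j-I=(\nu B-\Sigma)(\Sigma+jB)^{-1}$. Here $\eta$ measures how far the between-site covariance is from being proportional to the within-site covariance.

We describe the method for the treated arm. The control arm is handled by replacing $T$ with $1-T$.

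### 2.1 Background: Pooled method

Let $\hat e$ and $\hat m$ be fitted on independent data. Put $f=e/\hat e-1$ and $g=\mathbb E[Y(1)\mid X]-\hat m$. The AIPW estimator averages $\hat m+T(Y-\hat m)/\hat e$, and its bias is $\mathbb E[fg]$. Lasso fits make both errors of order $\sqrt r$, which gives the remainder $r$.

### 2.2 Identification from conjugate shift

The following identity shows that this bias can be learned from the variation between sites.

**Proposition 2** *Suppose that (3) holds with $\eta=0$ for every $j$, that (2) holds, and that treatment is unconfounded. Let the propensity score be any function bounded away from zero. Write $e_k$ for the treatment rate of population $k$ and $m_k$ for its mean outcome among the treated. Then*
$$\mathbb E[Y(1)]=\frac{\mathbb E[e_k^{-\nu}m_k]}{\mathbb E[e_k^{-\nu}]}.$$

The covariates enter the right side only through $\nu$. For a Dirichlet process, this is a differentiated form of the identity of Cifarelli and Regazzini (1990). Our proof uses only (3) and the expansion
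$$(1+x)^{-\nu-1}=\sum_{j\ge0}c_jx^j,\qquad c_j=(-1)^j\frac{(\nu+1)\cdots(\nu+j)}{j!}.$$

### 2.3 Proposed method

We apply this identity to the confounding that remains after the lasso, and estimate the first $J$ powers in the expansion by U-statistics. Following Tong et al. (2025), we divide the sites into three equal groups $K_1,K_2,K_3$. For simplicity, $n$ is even and $K$ is a multiple of three.

**Algorithm 1** (Shift-corrected AIPW)

*Step 1, on $K_1$.* Pair the patients within each site. For a pair $(X,T,Y),(X',T',Y')$, put $D=X-X'$. With $\lambda=C\sqrt{\log p/N}$ for a large constant $C$, compute
$$\hat\theta\in\arg\min_b\ \frac6N\sum_{\rm pairs}1\{T\ne T'\}\log\big(1+e^{-(T-T')D^Tb}\big)+\lambda\|b\|_1,$$
$$\hat\beta\in\arg\min_b\ \frac3N\sum_{\rm pairs}TT'(Y-Y'-D^Tb)^2+\lambda\|b\|_1 .$$

*Step 2, on $K_2$.* Compute $\hat\kappa=\sum(1-T)\big/\sum Te^{-X^T\hat\theta}$, and define the inverse propensity weight $w=T(1+\hat\kappa e^{-X^T\hat\theta})$.

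*Step 3, on $K_3$.* For patient $i$ at site $k$, compute
$$\omega_{ki}=\sum_{j=0}^Jc_j\binom{n-1}{j}^{-1}\sum_{\substack{I\subset\{1,\dots,n\}\setminus\{i\}\\|I|=j}}\ \prod_{l\in I}(w_{kl}-1).$$
With sums and the mean $\bar X$ taken over $K_3$, set
$$\hat\alpha_1=\frac{\sum\omega_{ki}w_{ki}(Y_{ki}-X_{ki}^T\hat\beta)}{\sum\omega_{ki}w_{ki}},\qquad \hat\tau_{1,K_3}=\hat\alpha_1+\bar X^T\hat\beta .$$

*Step 4.* Rotate the three groups and average the results to obtain $\hat\tau_1$. Return $\hat\Delta=\hat\tau_1-\hat\tau_0$.

Step 1 uses the conditional likelihood of Chamberlain (1980) to eliminate the intercept. Both objectives are convex sums over sites, so they can be minimized by exchanging gradients. Step 3 requires three numbers from each site.

**Remark 3** *Higher-order influence functions (Robins et al., 2008) also correct bias by U-statistics, using kernels built from the covariates. Our kernel is membership in the same site, so its variance has no factor depending on $p$. Splitting by site matters here, because the fitted models must be independent of the populations on which they are evaluated.*

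## 3. Theoretical Results

### 3.1 Assumptions

The constants $L$ and $J$ are fixed.

**Assumption 1 (Unconfoundedness)** *Given $X$, the pair $(Y(0),Y(1))$ is independent of $T$.*

**Assumption 2 (Design)** *$X$ is $L$-sub-Gaussian. Almost surely, $P_k$ has mean $\mu_k$ and covariance $\Sigma_k\succeq I/L$, and $X-\mu_k$ is $L$-sub-Gaussian under $P_k$.*

**Assumption 3 (Model)** *Models (1) and (2) hold with $|\theta_0|\le L$. The vectors $\theta,\beta_0,\beta_1$ are $s$-sparse with Euclidean norm at most $L$. Given $X$, each $\varepsilon(t)$ is $L$-sub-Gaussian with variance at least $1/L$.*

These conditions are close to those of Tong et al. (2025). We impose the site-level design conditions after centering within a site. We also replace strict overlap by a bound on $\theta$, which admits Gaussian designs.

**Assumption 4 (Shift)** *The shift is $(\rho,\eta,J)$-conjugate. With $q=2J+2$, every function $h$ satisfies*
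$$\|P_kh-\mathbb Eh(X)\|_{L_q}\le L\sqrt\rho\,\|h(X)\|_{L_q}.\tag{4}$$

Conjugacy is the substantive new condition, and it concerns the covariates alone. By Jensen's inequality, (4) is automatic when $\rho\ge4/L^2$. It matters only when $\rho\to0$.

### 3.2 Error bound and asymptotic distribution

The results of this subsection hold along every sequence of distributions satisfying the assumptions, and are therefore uniform.

**Proposition 4** *Under Assumptions 1–3, if $r\to0$, then $\|\hat\theta-\theta\|_2+\|\hat\beta-\beta_1\|_2\le C\sqrt r$ with probability tending to one.*

Let $\hat\Delta^*$ be the oracle AIPW estimator, that is, the average over all patients of
$$\phi=\alpha_1-\alpha_0+X^T(\beta_1-\beta_0)+\frac{T\varepsilon(1)}{e(X)}-\frac{(1-T)\varepsilon(0)}{1-e(X)} .$$

**Theorem 5** *Under Assumptions 1–4, if $\rho\ge n^{-1/2}$ and $r\le\rho K^{-1/J}$, then*
$$\hat\Delta-\hat\Delta^*=O_P\left\{\Big(\frac1{\sqrt K}+\eta\Big)\frac{s\log p}N+\frac1{\rho n\sqrt K}\right\}.$$
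*If $\eta\to0$, the same bound holds when $\rho$ is replaced by the sample intraclass correlation defined in Appendix A.3.*

Let $\hat\phi$ be the AIPW score computed with the fitted intercepts, slopes and weights $w$. Let $\hat V$ be its within-site sample variance, averaged over sites.

**Theorem 6** *In addition to the conditions of Theorem 5, suppose that $\rho\sqrt n\to\infty$ and $\epsilon\,s\log p=o(\sqrt N)$. Then $\sqrt{N/\hat V}\,(\hat\Delta-\Delta^*)\to N(0,1)$ in distribution, and $\hat V-V\to0$ in probability, where*
$$V=\mathbb E\left[(\beta_1-\beta_0)^T\Sigma_k(\beta_1-\beta_0)+\frac{\varepsilon(1)^2}{e(X)}+\frac{\varepsilon(0)^2}{1-e(X)}\right].$$

This is the variance of the oracle, so the correction has no first-order cost.

### 3.3 Lower bound and minimax rate

Let $\mathcal R$ be the infimum of the numbers $x$ for which some estimator is within $x$ of $\Delta^*$ with probability at least $3/4$, under every distribution satisfying Assumptions 1–4. The estimator may use all patient-level data. Put $\bar r=\min\{r,(\log N)^{-2}\}$.

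**Theorem 7** *Let $s\ge3$ and $p\ge s^{2+\gamma}$ for a fixed $\gamma>0$, and let $L$ exceed a constant depending on $J$. For all $\rho\in[0,1/2]$, all $\eta\in[0,1]$ and all large $n,K,p$,*
$$\mathcal R\ge c\left[\frac1{\sqrt N}+\epsilon\min\big\{\bar r,(N\epsilon^2)^{-1/4}\big\}+\min\Big\{\bar r,\frac1{\rho n\sqrt K}\Big\}\right].$$
*The bound holds even if the treatment effect is constant and $P_1,\dots,P_K$ are Gaussian and known.*

At $\rho=0$, this gives the familiar barrier $N^{-1/2}+\bar r$. The improvement in Theorem 5 is therefore unavailable to any method in the absence of shift.

**Corollary 8** *Assume the conditions of Theorem 7.*

*(i) If $\rho\ge n^{-1/2}$ and $r\le\min\{\rho K^{-1/J},(N\epsilon^2)^{-1/4}\}$, then*
$$\mathcal R\asymp\frac1{\sqrt N}+\Big(\frac1{\sqrt K}+\eta\Big)\frac{s\log p}{N}.$$

*(ii) If $\rho>0$ is fixed and $K\le n^{J/5}$, then $\mathcal R=O(N^{-1/2})$ if and only if $\epsilon\,s\log p=O(\sqrt N)$.*

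*(iii) If $\rho\sqrt n\to0$ and $s\log p/\sqrt N\to\infty$, then $\sqrt N\,\mathcal R\to\infty$.*

For exactly conjugate shifts of fixed strength, $J$ may be any constant, so every polynomial growth of $K$ is covered. The range in (i) is then $s\log p\le N/n^{1/4}$, and the threshold in (ii) is $\sqrt{NK}$.

## 4. Conclusion

Under conjugate covariate shift, the second-order error of ATE estimation falls by a factor $\sqrt K$. In the range of Corollary 8 it can fall no further. A relative departure $\eta$ from conjugacy caps the worst-case gain at $1/\eta$, so an assumption on the form of the shift cannot simply be dropped.

The method relies on both models, including their intercepts, being shared across sites and correctly specified. We do not claim doubly robust confidence intervals. We have not optimized the communication in Step 1 or studied finite-sample performance. The exact rate outside the range of Corollary 8(i) remains open.

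## Appendix A. Proofs and Technical Details

We write $P$ for $P_k$ at a generic site.

### A.1 The bias identity

**Lemma 9** *Assume (3). Let $g(x)=u^Tx$ and $g_j(x)=u^T(M_j-I)x$. For any $f$ for which the products below are integrable,*
$$\sum_{j=0}^Jc_j\mathbb E\big[P\{(1+f)g\}(Pf)^j\big]=c_J\mathbb E\big[P(fg)(Pf)^J\big]-\sum_{j=1}^Jc_{j-1}\mathbb E\big[P(fg_j)(Pf)^{j-1}\big].$$

**Proof** We have $\mathbb E[Pg]=0$. For $j\ge1$, conditional independence, (3) and symmetry give
$$\mathbb E[Pg\,(Pf)^j]=\mathbb E[g(X_0)f(X_1)\cdots f(X_j)]=\frac j{\nu+j}\,\mathbb E\big[P\{f(g+g_j)\}(Pf)^{j-1}\big].$$
Since $c_j\,j/(\nu+j)=-c_{j-1}$, the terms containing $P(fg)$ telescope. ∎

**Proof of Proposition 2** Take $f=e-1$ and $g(x)=x^T\beta_1$. Then $|f|\le1-c$, $g_j=0$, and $|c_J|$ grows polynomially in $J$. As $J\to\infty$, the right side of Lemma 9 tends to zero. By dominated convergence, the left side tends to
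$$\mathbb E[P(eg)(Pe)^{-\nu-1}]=\mathbb E[e_k^{-\nu}(m_k-\alpha_1)].$$
Finally, $\alpha_1=\mathbb E[Y(1)]$. ∎

### A.2 Initial estimators

**Proof of Proposition 4** We combine the argument of Negahban et al. (2012) with the small-ball method of Mendelson (2015).

Call a site regular if $|\mu_k^T\theta|\le R_0$. Since $\mathbb E(\mu_k^T\theta)^2\le C$, a large constant $R_0$ makes at least half of the sites in $K_1$ regular with probability tending to one. Condition on such populations. The pairs are then independent, and each $D$ is centered and sub-Gaussian with covariance at least $2I/L$.

By the Paley–Zygmund inequality, there is $a\in(0,1)$ with $\mathbb P(|D^Tu|\ge a)\ge a$ for every unit $u$. Choose $R$ so that, at a regular site, both members of a pair satisfy $|\theta_0+X^T\theta|\le R$ except with probability $a/2$.

For the logistic loss let $\iota=1\{T\ne T',|D^T\theta|\le2R\}$, and for the squared loss let $\iota=TT'$. When both indices are bounded by $R$, we have $\mathbb E[\iota\mid X,X']\ge\pi(-R)^2$. Hence
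$$Z(u)=\frac6N\sum_{\rm pairs}\iota\min(|D^Tu|,1)$$
has mean at least $c$ for all unit $u$. Symmetrization and contraction (Ledoux and Talagrand, 1991), followed by the sub-Gaussian maximal inequality, give
$$\mathbb E\sup_{\|u\|_1\le4\sqrt s}|Z(u)-\mathbb EZ(u)|\le C\sqrt r\to0 .$$
So with probability tending to one, $Z(u)\ge c/2$ for all unit $u$ with $\|u\|_1\le4\sqrt s$.

Let $b^*$ be the true coefficient. For such $u$ and $0<x\le1$, the remainder of the first-order expansion of either loss at $b^*$, evaluated at $b^*+xu$, is at least
$$\frac cN\sum_{\rm pairs}\iota\min\{x^2(D^Tu)^2,1\}\ge cx^2Z(u)^2\ge cx^2 .$$

The gradient at $b^*$ is centered. For the logistic loss this follows from $\mathbb P(T=1\mid T\ne T',X,X')=\pi(D^T\theta)$, and for the squared loss from Assumption 1. Its summands have sub-exponential coordinates. Bernstein's inequality therefore bounds its maximum norm by $\lambda/2$ with probability tending to one.

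On this event, optimality and convexity imply that the error $\delta$ satisfies $\|\delta\|_1\le4\sqrt s\|\delta\|_2$. Take $u=\delta/\|\delta\|_2$ and $x=\min(\|\delta\|_2,1)$. By convexity, the penalized loss at $b^*+xu$ is no larger than at $b^*$. Thus $cx^2\le6\lambda\sqrt s\,x$, and so $x\le C\sqrt r<1$. ∎

From now on, expectations refer to a fresh site, with fitted quantities held fixed. Put $f(x)=\mathbb E[w\mid X=x]-1$.

**Lemma 10** *Under the conditions of Theorem 5, $\|f\|_{L_a}=O_P(\sqrt r)$ and $\|w\|_{L_a}=O_P(1)$ for each fixed $a$. Moreover, $\mathbb Ef=O_P(\sqrt{\rho r/K}+N^{-1/2})$.*

**Proof** Condition on $K_1$, with $\delta=\hat\theta-\theta$ of norm $O(\sqrt r)$. Let $w_\kappa$ and $f_\kappa$ be defined with $\kappa$ in place of $\hat\kappa$. By (1),
$$f_\kappa(x)=\{1-e(x)\}\{\kappa e^{\theta_0}e^{-x^T\delta}-1\}.$$
Sub-Gaussianity gives $\|e^{-X^T\delta}-1\|_{L_a}=O(\sqrt r)$ and $\mathbb E(1-e)\ge c$. The root $\kappa^*$ of $\mathbb Ef_\kappa=0$ therefore satisfies $\kappa^*e^{\theta_0}=1+O(\sqrt r)$, and $\|f_{\kappa^*}\|_{L_a}=O(\sqrt r)$.

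With bars denoting averages over $K_2$,
$$(\hat\kappa-\kappa^*)\,\overline{Te^{-X^T\hat\theta}}=-\overline{(w_{\kappa^*}-1)} .$$
The average on the left is bounded away from zero with probability tending to one, by Chebyshev's inequality across sites. The right side is centered, and by (4) its variance is at most $C(\rho r+1/n)/K$. Hence $\hat\kappa-\kappa^*=O_P(\sqrt{\rho r/K}+N^{-1/2})$, which is also $O_P(\sqrt r)$. The claims follow because $w_\kappa$ and $f_\kappa$ are affine in $\kappa$, with coefficients that have bounded moments. ∎

### A.3 Main results

For a patient-level variable $z$, let $\Psi_{kj}(z)$ be the average of $z_{ki_0}\prod_{l=1}^j(w_{ki_l}-1)$ over distinct indices $i_0,\dots,i_j$. Its mean given $P_k$ is $P_kz\,(P_kf)^j$.

**Lemma 11** *If $\|z\|_{L_q}$ and $\|w\|_{L_q}$ are bounded, then for $j\le J$,*
$$\|\Psi_{kj}(z)\|_{L_2}\le C\big(\|Pz\|_{L_q}+n^{-1/2}\big)\big(\|Pf\|_{L_q}+n^{-1/2}\big)^j .$$

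**Proof** Write each of the $j+1$ factors as its site mean plus a conditionally centered variable, and expand. A term with $l$ centered factors is a product of $j+1-l$ site means and an average over ordered $l$-tuples of distinct patients.

Given $P_k$, two summands of this average are uncorrelated unless they involve the same set of patients. Its conditional second moment is therefore at most $\binom nl^{-1}$ times the product of the $l$ conditional variances. Each conditional standard deviation has bounded $L_q$ norm. Hölder's inequality, with $q\ge2(j+1)$, completes the proof. ∎

**Proof of Theorem 5** It suffices to treat one arm and one rotation. Condition on $K_1$ and $K_2$, on an event where Proposition 4 and Lemma 10 hold with fixed constants. Such an event can be chosen with probability arbitrarily close to one. Put
$$g(x)=x^T(\beta_1-\hat\beta),\qquad b=w\{g(X)+\varepsilon(1)\},$$
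$$\sigma_0=\sqrt{\rho r}+N^{-1/2},\qquad\sigma_1=\sqrt{\rho r}+n^{-1/2}.$$
The hypotheses give $\sigma_0/\rho\to0$ and $\sigma_1/\rho\le2$. Also $|c_j|\le\rho^{-j}$, and $\mathbb E[b\mid X]=(1+f)g$. Using (4), Lemma 10, $\mathbb Eg=0$ and $r\le\rho$, we get
$$\|Pf\|_{L_q}\le C\sigma_0,\qquad\|Pb\|_{L_q}\le|\mathbb Efg|+C\sqrt{\rho r}\le C\sqrt{\rho r}.\tag{5}$$

Let bars denote averages over $K_3$, and set
$$\Psi(z)=\overline{\omega z}=\frac3K\sum_{k\in K_3}\sum_{j=0}^Jc_j\Psi_{kj}(z),\qquad \Lambda=\overline{g+T\varepsilon(1)/e},\qquad R=\Psi(b)-\Lambda .$$
The difference between $\hat\tau_{1,K_3}$ and the treated-arm oracle on $K_3$ is
$$\frac{\Psi(b)}{\Psi(w)}-\Lambda=\frac{R-\Lambda\{\Psi(w)-1\}}{\Psi(w)}.\tag{6}$$

*Mean of $R$.* Since $\mathbb E\Lambda=0$, the mean of $R$ is the left side of Lemma 9. We have $\|fg\|_{L_2}\le Cr$ and $\|fg_j\|_{L_2}\le C\eta r$. By Cauchy–Schwarz and (5),
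$$|\mathbb ER|\le Cr(\sigma_0/\rho)^J+C\eta r\le Cr\big\{(r/\rho)^{J/2}+(\rho\sqrt N)^{-J}+\eta\big\}\le C\epsilon r .$$

*Variance of $R$.* By Lemma 11 and independence of the sites, the term of order $j\ge1$ has standard deviation at most
$$C\rho^{-j}\sigma_1^{j+1}/\sqrt K\le C\sigma_1^2/(\rho\sqrt K).$$
Since $w=T(1+f)/e$, the term of order zero minus $\Lambda$ is the average of $(w-1)g+Tf\varepsilon(1)/e$. This variable has second moment $O(r)$, because $1/e$ has bounded moments. Its site mean $P(fg)$ has $L_2$ norm $O(r)$. Its average thus has standard deviation at most $C(r+\sqrt{r/n})/\sqrt K$, which obeys the same bound.

*Denominator.* By (5),
$$\mathbb E\Psi(w)=\sum_{j=0}^Jc_j\mathbb E[(1+Pf)(Pf)^j]=1+O(\sigma_0/\rho).$$
The term of order zero has standard deviation $O(\sigma_1/\sqrt K)$. By Lemma 11, the others have standard deviation $O\{\sigma_1/(\rho\sqrt K)\}$. Since $\sigma_1/\sqrt K\le\sigma_0$, we obtain $\Psi(w)-1=O_P(\sigma_0/\rho)=o_P(1)$.

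Finally, (4) gives $\Lambda=O_P(\sigma_1/\sqrt K)$. So (6) is $O_P\{\epsilon r+\sigma_1^2/(\rho\sqrt K)\}$. The stated bound follows from $\sigma_1^2/\rho\le2r+2/(\rho n)$.

*Unknown $\rho$.* Use the first covariate on $K_1$. Let $\hat v_w$ be its average unbiased within-site sample variance. Let $\hat v_b$ be the sample variance of its site averages minus $\hat v_w/n$, and set $\hat\rho=\hat v_b/(\hat v_b+\hat v_w)$.

Write $\Sigma=\operatorname{Cov}(X)$. By (3), the between-site variance of this covariate is $\rho(M_1\Sigma)_{11}=\rho\Sigma_{11}\{1+O(\eta)\}$. By (4), its site averages have $L_4$ norm $O(\sqrt\rho)$, so $\hat v_b$ has error $O_P(\rho/\sqrt K)$. Also $\hat v_b+\hat v_w=\Sigma_{11}+O_P(K^{-1/2})$. Hence $\hat\rho/\rho=1+O_P(\epsilon)$.

Given $K_1$, equation (3) holds with $\hat\nu=1/\hat\rho-1$ and the matrices $M_j(\hat\nu+j)/(\nu+j)$. When $\eta\to0$, these are within $O_P(\epsilon)$ of $I$, and the preceding proof applies. ∎

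**Proof of Theorem 6** The variables $n^{-1/2}\sum_i(\phi_{ki}-P_k\phi)$ are independent and centered. They have variance $V\ge c$ and bounded fourth moments. Since $\Delta^*=K^{-1}\sum_kP_k\phi$, Lyapunov's theorem gives $\sqrt{N/V}(\hat\Delta^*-\Delta^*)\to N(0,1)$. Theorem 5 gives $\hat\Delta-\hat\Delta^*=o_P(N^{-1/2})$.

The proof above also shows that $\hat\alpha_1-\alpha_1=\Psi(b)/\Psi(w)=o_P(1)$. With Proposition 4 and Lemma 10, this gives $N^{-1}\sum(\hat\phi-\phi)^2=o_P(1)$. We may therefore replace $\hat\phi$ by $\phi$ in $\hat V$, and Chebyshev's inequality gives consistency. ∎

### A.4 Lower bound

As in Cai and Guo (2017), we place a prior on sparse directions. We first show that the directions stay hidden despite the dependence within sites. We then compare the resulting laws of treatments and outcomes.

Let $\mathsf T_aF(z)=\mathbb EF(az+\sqrt{1-a^2}Z)$, with $Z$ standard Gaussian. The theorem of Nelson (1973) states that, under the standard Gaussian measure and for $1<q_1\le q_2$,
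$$\|\mathsf T_aF\|_{L_{q_2}}\le\|F\|_{L_{q_1}}\quad\text{whenever }a^2\le\frac{q_1-1}{q_2-1}.\tag{7}$$

**Covariates.** Divide the coordinates into three blocks of size at least $\lfloor p/3\rfloor$. Put $\rho_1=\rho_3=\rho$ and $\rho_2=\rho(1-\eta/2)$. On block $l$, let
$$X_{ki}=\sqrt{\rho_l}\,\zeta_k+\sqrt{1-\rho_l}\,Z_{ki},$$
where all $\zeta_k$ and $Z_{ki}$ are independent standard Gaussian vectors. Assumption 2 holds. The regression coefficient in (3) is $\rho_l/\{1+(j-1)\rho_l\}$ on block $l$, so $M_j$ is diagonal with entries in $[1-\eta/2,1]$.

To check (4), suppose first that $(q-1)\rho\le1$. The map $h\mapsto P_kh$ is $\mathsf T_{1/\sqrt{q-1}}$ composed with a Gaussian averaging operator whose coordinate correlations are at most $\sqrt{(q-1)\rho}$. The latter contracts centered functions in $L_2$ by that factor, so (7) gives (4). If $(q-1)\rho>1$, then (4) follows from Jensen's inequality once $L\ge2\sqrt{q-1}$.

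**Prior.** Put $s'=\lfloor s/3\rfloor$. In each block, take $s'$ disjoint groups of $m=\lfloor p/(3s')\rfloor$ coordinates. Let $u_l$ equal $1/\sqrt{s'}$ at one uniformly chosen coordinate of each group in block $l$, and zero elsewhere. Write $G_l=u_l^TX$.

**Responses.** Let $v\le c_*\bar r$, where $c_*$ is a small constant. A *configuration* consists of a number $d=O(v)$ and two linear combinations $U,W$ of $G_1,G_2,G_3$ with coefficients $O(\sqrt v)$. The implied constants are absolute.

Set $e(X)=\pi(2U)$ and $S=2T-1$, so that $\mathbb E[S\mid X]=\tanh U$. Let $\operatorname{cl}$ denote clipping to $[-1/2,1/2]$, and put $y_t=d(2t-1)+W$. Given $X$ and independently of $T$, draw signs $Y^\circ(t)$ with mean $\operatorname{cl}(y_t)$, and set
$$Y(t)=y_t+Y^\circ(t)-\operatorname{cl}(y_t).$$
Assumptions 1 and 3 hold, and $\Delta^*=2d$. Let $Y^\circ=Y^\circ(T)$, and let $\mathbb L$ be the joint law of all the pairs $(S_{ki},Y^\circ_{ki})$. This law does not depend on $u=(u_1,u_2,u_3)$.

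**Lemma 12** *Let $\mathbb G$ be the law of all the $\zeta_k$ and $Z_{ki}$. For small $c_*$ and large $N,p$, the joint law of these vectors and all $(S_{ki},Y_{ki})$, averaged over $u$, is within $0.05$ of $\mathbb G\otimes\mathbb L$ in total variation.*

**Proof** Replacing $Y$ by $Y^\circ$ costs $O(Ne^{-c/v})=o(1)$. Let $z$ collect the projections $u_l^T\zeta_k$ and $u_l^TZ_{ki}$. It is a standard Gaussian vector, and the signs $y\in\{\pm1\}^{2N}$ are drawn from a kernel $Q(y\mid z)$ that does not otherwise depend on $u$.

By Markov's inequality, the event $\sum(U_{ki}^2+W_{ki}^2)\le CNv$ has probability at least $0.99$. Define $\tilde Q=0.99\,Q+0.01\cdot4^{-N}$ on this event and $\tilde Q=4^{-N}$ off it. Using $\tilde Q$ changes each of the two laws in the lemma by at most $0.02$.

Let $\bar Q(y)=\mathbb E\tilde Q(y\mid z)$ and $F_y=\tilde Q(y\mid\cdot)/\bar Q(y)$. We have $\bar Q\ge0.01\cdot4^{-N}$, and direct calculation gives
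$$\sum_yQ(y\mid z)^2\le4^{-N}\prod_{k,i}(1+U_{ki}^2)(1+2d^2+2W_{ki}^2).$$
Consequently,
$$1\le\Gamma:=\sum_y\bar Q(y)\|F_y\|_{L_2}^2\le100\,e^{CNv}.$$

Let $u'$ be an independent copy of $u$, with projections $z'$, and put $\varrho=\max_lu_l^Tu_l'$. Given $u$ and $u'$, the coordinate pairs of $(z,z')$ are independent, with correlations in $[0,\varrho]$. Apply (7), and then interpolate between $\|F_y\|_{L_1}=1$ and $\|F_y\|_{L_2}$:
$$\mathbb E[F_y(z)F_y(z')]\le\|\mathsf T_{\sqrt\varrho}F_y\|_{L_2}^2\le\|F_y\|_{L_{1+\varrho}}^2\le\big(\|F_y\|_{L_2}^2\big)^{2\varrho/(1+\varrho)} .$$
The last exponent is at most one. By Jensen's inequality over $y$, the chi-squared divergence of the modified mixture from $\mathbb G\otimes\bar Q$ satisfies $1+\chi^2\le\mathbb E\,\Gamma^{2\varrho}$.

Now $s'\varrho$ is at most a Binomial$(3s',1/m)$ variable. Therefore
$$1+\chi^2\le\exp\big(3s'\Gamma^{2/s'}/m\big)\le\exp\big(Cs^2p^{Cc_*-1}\big).$$
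Since $s^2/p\le p^{-\gamma/(2+\gamma)}$, this tends to one for small $c_*$. ∎

**Proof of Theorem 7** Consider a null configuration with $d=0$ and an alternative whose laws $\mathbb L$ are within $0.1$ in total variation. By Lemma 12, the two mixtures are within $0.2$, even when the $\zeta_k$ are observed. An estimator with error less than $|d|$ with probability $3/4$ under both would force this distance to be at least $1/2$. Hence $\mathcal R\ge|d|$. We construct such a pair for each term.

*First term.* Take $U=W=0$, and compare $d=0$ with $d=c/\sqrt N$. The responses are independent of the covariates, so Lemma 12 is not needed. The Kullback–Leibler divergence is at most $CNd^2$, which is small.

*Second term.* We may assume $\rho>0$, since otherwise the third term dominates up to a constant. Take
$$v=c_*\min\{\bar r,(N\epsilon^2)^{-1/4}\},\qquad U=\sqrt v\,(G_1+G_2).$$
The site mean $A$ of $U$ has variance at most $2\rho v$. The within-site variance $v_1$ of $U$ lies in $[v,2v]$. Let $\psi(a)=\mathbb E\tanh(a+\sqrt{v_1}Z)$. This function is odd, its first three derivatives are bounded, and $\psi'(0)\to1$. Define
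$$G'=\frac{\rho_2G_1-\rho_1G_2}{\sqrt{\rho_2(\rho_1+\rho_2)}},\qquad\eta'=\frac{\rho_2-\rho_1}{\sqrt{\rho_2(\rho_1+\rho_2)}} .$$
The site mean of $G'$, like that of $G_3$, is $N(0,\rho)$ and independent of $A$. The within-site covariance of $G'$ with $G_1+G_2$ is $\eta'$, and $|\eta'|\asymp\eta$.

The null has $W=\sqrt v\,G_3$ and $d=0$. We use two alternatives. In each, $\xi$ denotes the within-site covariance of $U$ and $W$, and $d=-\xi\psi'(0)$.

- (I) $W=\sqrt v\,G_3+xU$ with $x=c_*/\sqrt K$. Then $\xi=xv_1$, so $|d|\asymp v/\sqrt K$.
- (II) $W=\sqrt v\,G'+xU$ with $x=\xi\psi'(0)^2$. Solving $\xi=v\eta'+xv_1$ gives $\xi=v\eta'/\{1-v_1\psi'(0)^2\}$, so $|d|\asymp\eta v$.

The null corresponds to $x=\xi=0$. In all three cases, the site mean of $W$ is $B+xA$, where $B\sim N(0,\rho v)$ is independent of $A$.

Ignore clipping for the moment. Given the site, $S$ has mean $\psi(A)$ and $Y^\circ$ has mean $B'=B+xA+d\psi(A)$. By Gaussian integration by parts, their covariance is
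$$\varsigma(A)=d\{1-\psi(A)^2\}+\xi\psi'(A).$$
The choice of $d$ and the oddness of $\psi$ give $|\varsigma(A)|\le C|\xi|A^2$. These three moments determine the cell probabilities
$$\tfrac14\big[\{1+a\psi(A)\}(1+bB')+ab\,\varsigma(A)\big],\qquad a,b\in\{\pm1\}.\tag{8}$$

Define an auxiliary law that uses (8) when $|A|,|B'|\le1/4$, and uniform signs otherwise. The exceptional event has probability $O(e^{-c/v})$, and clipping changes each cell probability by $O(e^{-c/v})$ in expectation. The auxiliary law is therefore within $O(Ne^{-c/v})=o(1)$ of $\mathbb L$. Its cell probabilities are bounded away from zero.

Apply the chain rule to $A$, then $B'$, then the responses. The Kullback–Leibler divergence between the alternative and null auxiliary laws is at most
$$K\,\frac{\mathbb E\{xA+d\psi(A)\}^2}{2\rho v}+CN\xi^2\,\mathbb EA^4 .$$
The second summand is at most $CN\epsilon^2v^4\le Cc_*^4$. Under (I), the first is at most $CKx^2=Cc_*^2$. Under (II),
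$$|xA+d\psi(A)|=|d|\,|\psi(A)-\psi'(0)A|\le C\eta v|A|^3,$$
so the first summand is at most $CK\eta^2v^4\le Cc_*^4$. For small $c_*$, Pinsker's inequality gives the required distance. Taking the larger of the two separations yields $\mathcal R\ge c\,\epsilon v$.

*Third term.* Take $v=c_*\min\{\bar r,1/(\rho n\sqrt K)\}$. The null is $U=W=d=0$, under which the signs are uniform. The alternative has $U=W=\sqrt v\,G_1$. For $|d|\le1/4$,
$$\mathbb E[SY^\circ]=\mathbb E\operatorname{cl}(d+SU)=d+\mathbb E[U\tanh U]+O(e^{-c/v}).$$
By continuity, some $d=-v\{1+o(1)\}$ makes this zero.

Let $A\sim N(0,\rho v)$ be the site mean of $U$, and let $H(A)=\mathbb E[(S,Y^\circ,SY^\circ)\mid A]$. The map $H$ is Lipschitz. Its first two coordinates are odd, and its third has mean zero. Thus $\mathbb EH(A)=0$ and $\|H(A)\|_2\le C(|A|+\sqrt{\rho v})$.

Let $A'$ be an independent copy of $A$, and put $\Xi=nH(A)^TH(A')$. Then $\mathbb E\Xi=0$. The chi-squared divergence of one site's responses from uniform satisfies
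$$1+\chi^2=\mathbb E(1+\Xi/n)^n\le\mathbb Ee^\Xi\le1+\mathbb E[\Xi^2e^{|\Xi|}]\le1+C(n\rho v)^2\le1+Cc_*^2/K .$$
The exponential moment is bounded because $n\rho v\le c_*/\sqrt K$. Over $K$ independent sites, the divergence is at most $e^{Cc_*^2}-1$, which is small. Hence $\mathcal R\ge cv$.

The maximum of the three bounds is at least one third of their sum. ∎

**Proof of Corollary 8** (i) Since $N\epsilon^2\ge n$, the conditions give $r\le\min(n^{-1/4},K^{-1/J})\le N^{-1/(J+4)}$. So $\bar r=r$ eventually, and Theorem 7 gives the lower bound. The upper bound follows from Theorem 5, because $1/(\rho n\sqrt K)\le N^{-1/2}$ and $\mathbb E(\hat\Delta^*-\Delta^*)^2=V/N$.

(ii) If $\epsilon r=O(N^{-1/2})$, then $r=O(n^{-1/2})$ and $N\epsilon^2r^4\to0$, so (i) applies. Conversely, both $\sqrt N\epsilon(N\epsilon^2)^{-1/4}$ and $\sqrt N\epsilon(\log N)^{-2}$ diverge. The second term of Theorem 7 is therefore $O(N^{-1/2})$ only if $\epsilon r$ is.

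(iii) The third term of Theorem 7, multiplied by $\sqrt N$, diverges. ∎
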